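\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rm}{\mathrm{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\title{Harmonic maps of weighted graphs in nearly linear time\\ with vector transport and variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harmonic functions on a weighted graph can be computed in time nearly linear in the number of edges. For harmonic maps into a curved space, the known iteration bounds deteriorate with the size of the graph and the spread of its weights. This paper gives a nearly linear time algorithm for the Dirichlet problem with values in any Hadamard manifold. Parallel translation along the edges is replaced by a path-independent vector transport, so that a single scalar Laplacian preconditions all the variance reduced iterations. The errors caused by the transport and by curvature are controlled in a norm built from the Green function of the graph. The running time is logarithmic in the accuracy, polylogarithmic in the ratio of the weights, and polynomial in the radius of the data and the curvature bounds. As consequences, total variation minimization, the geometric median, and optimal Lipschitz extension are solved to high accuracy in polynomial time, in particular on the symmetric positive definite (SPD) manifold.
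\end{abstract}

\section{Introduction}

The Dirichlet problem on a connected simple graph $(V,E)$ with $n$ vertices, $m$ edges, and weights $c_{ij}>0$ is to minimize $\frac12\sum_{\{i,j\}\in E}c_{ij}(w_i-w_j)^2$, where $w$ is prescribed on a nonempty set $\partial V\subset V$. The cost of gradient descent is governed by the condition number of the graph Laplacian. This number is of order $n^2$ already on a path, and it can grow linearly with $U:=\max c_{ij}/\min c_{ij}$. Spielman and Teng \cite{ST} showed that both effects can be reduced to logarithmic factors, so that the problem is solvable in nearly linear time.

We study the same problem for data $a_i$ in a Hadamard manifold $\M$:
\begin{equation}\label{Prob}
\min_{w\in\M^V}\ f(w):=\frac12\sum_{\{i,j\}\in E}c_{ij}\dist(w_i,w_j)^2
\quad\text{subject to}\quad w_i=a_i\ \ (i\in\partial V).
\end{equation}
Its solution $w^*$ is a discrete \emph{harmonic map}. Problem \eqref{Prob} and its total variation (TV) counterpart, in which some distances are not squared, are basic models for interpolating and denoising tensor fields and other manifold-valued data \cite{PFA,WDS,BT}. They are treated by gradient and heat flow methods \cite{ZS,GLM}, by proximal and subgradient methods \cite{Bacak,WDS,Pischke}, and by reweighting \cite{GS}. The available global bounds are polynomial in a condition number of the graph or in the inverse accuracy $1/\varepsilon$. The same holds for variance reduced methods \cite{ZRS,SKM} applied to the sum over edges.

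This leaves two questions. Does the Spielman--Teng theorem survive when the target is curved? Can the nonsmooth models at least be solved in time polynomial in their size and in $\log(1/\varepsilon)$? The second is a structured case of the open problem posed by Criscitiello, Mart\'inez-Rubio, and Boumal \cite{CMB} for general geodesically convex functions. To the best of our knowledge, neither has been answered, even on the SPD manifold. We answer both affirmatively. For $d\times d$ SPD data within distance $D\ge1$ of a common point, we compute every $w_i^*$ to distance $\varepsilon$ in
\[
\tilde O\left(\left(D^2+\log(1/\varepsilon)\right)\left(m+D^4n\right)d^3\right)
\]
operations, on every weighted graph. Theorem \ref{Thm:Main} is the general statement, and Theorem \ref{Thm:TV} covers the nonsmooth models.

Our starting point is the Riemannian stochastic variance reduced gradient (R-SVRG) algorithm of Sato, Kasai, and Mishra \cite{SKM}, which rests on two observations. First, a transport is linear, so gradients that cancel in a finite sum still cancel after they are moved. Second, parallel translation may be exchanged for another isometric vector transport, with an error proportional to the length of the vector times the distance traveled. For SPD matrices, they use a transport defined by Cholesky factors because it is cheap. That transport is also independent of the path. On a graph it therefore has no holonomy around cycles, and it replaces the Hessian of $f$ by copies of the ordinary Laplacian. The difficulty is that the errors on the edges add up to a term that can overwhelm the Laplacian. We show that this does not happen as long as the gradient is small in a suitable norm, and we use the first observation to keep it small.

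The closest algorithmic works are the following. Kyng et al.\ \cite{KLPSS} solve \emph{linear} systems in connection Laplacians with blocks of constant size in nearly linear time. When $\dim\M$ is fixed, their solver could serve in our inner loop, but it does not bound the number of systems to be solved. Hirai, Nieuwboer, and Walter \cite{HNW} give high-accuracy interior-point methods for minimum enclosing balls on the SPD manifold and for geometric medians in hyperbolic space. There all distances are measured to fixed points, as they are in the cutting plane method for cubical complexes of Goodwin et al.\ \cite{GLLN}. Mesh independence of Newton's method is classical for discretizations of a fixed equation \cite{ABPR}, whereas our bound on the number of Newton steps holds for all weighted graphs. On the analytic side, Lemma \ref{Lem:Apriori} is a discrete form of the Green function and subharmonicity estimates for harmonic maps in \cite{HKW,SY}.

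Section \ref{Sec:Pre} collects the geometric tools, and Section \ref{Sec:Alg} describes the algorithm. Sections \ref{Sec:Global} and \ref{Sec:Complexity} analyze its global convergence and its complexity. Section \ref{Sec:Ex} evaluates the constants on two manifolds.

\section{Harmonic maps on graphs}\label{Sec:Pre}

Let $\M$ be a complete, simply connected Riemannian manifold of dimension $k$ and nonpositive sectional curvature. We use the following standard facts \cite{Jost}. The exponential mapping $\Exp_x$ has an inverse $\Log_x$, and $\Log_xy$ is smooth in $(x,y)$. Balls are convex, the projection onto a ball is nonexpansive, $\dist$ is convex on $\M\times\M$, and
\begin{equation}\label{Eq:Cos}
\dist(y,o)^2\ge\dist(x,o)^2-2\langle\Log_xo,\Log_xy\rangle+\dist(x,y)^2 .
\end{equation}
Consider the geodesic from $x$ to $y$, parametrized by $t\in[0,1]$, with velocity $T$. A Jacobi field along it solves $J''+\Rm(J,T)T=0$, where $\Rm(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. It is determined by $J(0)$ and $J(1)$, and
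\begin{equation}\label{Eq:Jacobi}
\|J\|\ \text{is convex},\qquad(\|J\|^2)''\ge2\|J'\|^2 .
\end{equation}
Among fields with these end values, $J$ minimizes the index form
\[
\mathcal I(J):=\int_0^1\left(\|J'\|^2-\langle\Rm(J,T)T,J\rangle\right)dt .
\]
If $x$ and $y$ move along geodesics with velocities $J(0)$ and $J(1)$, then $\Log_xy$ has covariant derivative $J'(0)$, and $\frac12\dist(x,y)^2$ has second derivative $\mathcal I(J)$.

Let $P^{y\leftarrow x}$ denote parallel translation along the geodesic. A smooth family of linear isometries $B_x\colon\mathbb R^k\to T_x\M$ defines the \emph{vector transport by parallelization} $\mathcal T^{y\leftarrow x}:=B_yB_x^{-1}$ \cite{HAG,SKM}.

Put $I:=V\setminus\partial V$. A \emph{map} is a feasible point $w$ of \eqref{Prob}. A \emph{field} along $w$ is a family $v_i\in T_{w_i}\M$ that vanishes on $\partial V$. For $e=\{i,j\}$ we write $c_e=c_{ij}$ and $d_e=d_{ij}=\dist(w_i,w_j)$. The \emph{tension} and the \emph{energy density} at $i\in I$ are
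\[
\tau_i(w):=\sum_jc_{ij}\Log_{w_i}w_j,\qquad\E_i(w):=\sum_jc_{ij}d_{ij}^2,
\]
where $j$ runs over the neighbors of $i$. Thus $\tau=-\operatorname{grad}f$. If $J_{ij}$ is the Jacobi field with end values $v_i$ and $v_j$, the Hessian $\Hs$ of $f$ satisfies
\begin{equation}\label{Eq:Hess}
(\Hs v)_i=-\sum_jc_{ij}J_{ij}'(0),\qquad\langle v,\Hs v\rangle=\sum_{\{i,j\}\in E}c_{ij}\,\mathcal I(J_{ij}).
\end{equation}
Moreover,
\begin{equation}\label{Eq:IndexLower}
\mathcal I(J_{ij})\ge\|P^{w_j\leftarrow w_i}v_i-v_j\|^2\ge(\|v_i\|-\|v_j\|)^2 .
\end{equation}
Hence $\Hs$ is positive definite. Since $f$ is also coercive, $w^*$ exists and is unique.

For $h\in\mathbb R^V$ and $i\in I$, let $(Lh)_i:=\sum_jc_{ij}(h_i-h_j)$. On functions that vanish on $\partial V$, $L$ is a positive definite $I\times I$ matrix, and its inverse $G$ has nonnegative entries. The maximum principle states that, for any $\mu\in\mathbb R^I$,
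\begin{equation}\label{Eq:Max}
Lh\le\mu\ \text{ on }I\quad\Longrightarrow\quad h\le\max_{\partial V}h+G\mu\ \text{ on }I .
\end{equation}
For a field or a function $\mu$, we define the \emph{Green norm}
\[
\|\mu\|_*:=\max_{i\in I}\sum_{j\in I}G_{ij}\|\mu_j\| ,
\]
which is the graph version of the Kato norm in potential theory.

Throughout, $o\in\M$ and $D>0$ satisfy $\dist(o,a_i)\le D$ for all $i\in\partial V$, and $\Omega$ is the closed ball of radius $3D$ about $o$. We count exact operations on real numbers. The number $C_\M\ge k$ bounds the cost of evaluating $\Exp$, $\Log$, a derivative $J'(0)$ of $\Log$, or $B_x^{\pm1}$ on one vector.

\section{Variance reduced algorithm for harmonic maps}\label{Sec:Alg}

We first recall the Euclidean ingredients and then combine them by means of the vector transport.

\subsection{Variance reduction and Laplacian solvers in Euclidean space}

To minimize a finite sum $\sum_eq_e$, the SVRG method \cite{JZ} computes the full gradient $\tilde g$ at a snapshot $\tilde z$. It then estimates the gradient at $z$ by $\tilde g+(\nabla q_e(z)-\nabla q_e(\tilde z))/\pi_e$, where $e$ is drawn with probability $\pi_e$. For Laplacian systems, suitable probabilities come from effective resistances \cite{SS}; a related iteration with resampled edges appears in \cite{CKPPR}. We need the following known result.

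\begin{proposition}[\cite{SS,KS}]\label{Prop:Solver}
In $m\cdot\operatorname{polylog}(nU/p)$ operations, with probability at least $1-p/2$, one can compute the following.
\begin{enumerate}
\item Numbers $\ell_e>0$ with $\sum_e\ell_e\le2n$ such that $c_e(h_i-h_j)^2\le\ell_e\,h^{\top}Lh$ for every edge $e=\{i,j\}$ and every $h$ vanishing on $\partial V$.
\item A symmetric matrix $M$ with $L\preceq M\preceq4L$, in a form that allows $M^{-1}$ to be applied in $n\cdot\operatorname{polylog}(nU/p)$ operations.
\end{enumerate}
\end{proposition}

Here $\ell_e/c_e$ overestimates the effective resistance of $e$ by a factor of at most $2$. The matrix $M$ is obtained by merging $\partial V$ into one vertex, sparsifying the graph \cite{SS}, and taking an approximate Cholesky factorization \cite{KS}.

\subsection{Proposed algorithm on Hadamard manifolds}

Each \emph{stage} of the algorithm approximately solves the Newton equation $\Hs v=\tau$ and takes a damped step. We write fields in the coordinates $z_i:=B_{w_i}^{-1}v_i\in\mathbb R^k$, and let $L$ and $M$ act on each of the $k$ coordinates separately. Then
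\[
z^{\top}Lz=\sum_{\{i,j\}\in E}c_{ij}\|\mathcal T^{w_j\leftarrow w_i}v_i-v_j\|^2 .
\]
Thus, comparing neighbors through $\mathcal T$ yields the same matrix $L$ at every map $w$.

In these coordinates, let $\hat\tau$ represent $\tau$, let $H_e$ be the matrix of the quadratic form $c_e\mathcal I(J_{ij})$, and let $H:=\sum_eH_e$. A product with $H_e$ costs $O(C_\M)$. With the constants $K_0$, $K_1$, and $\theta$ of Assumptions \ref{As:Curv} and \ref{As:T} below, put
\begin{equation}\label{Eq:Const}
\beta:=17K_0D+13K_1D^2,\qquad\lambda:=2+5\left(\theta^2+K_0/2\right)D^2 .
\end{equation}
Edges are drawn with probabilities $\pi_e$ proportional to
\begin{equation}\label{Eq:Omega}
\omega_e:=2\ell_e+(\lambda-2)\sum_{i\in e\cap I}\frac{c_ed_e^2}{\E_i}\qquad(0/0:=0).
\end{equation}
Note that $\sum_e\omega_e\le4n+(\lambda-2)n\le2\lambda n$. For an accuracy $\varepsilon\in(0,D)$ and a failure probability $p\in(0,1)$, let
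\[
S:=\lceil8\beta D+2\ln(D/\varepsilon)\rceil,\qquad
N_{\rm ep}:=\lceil\log_2(64\lambda^2n^{10}U^3S/p)\rceil,\qquad
N_{\rm in}:=\lceil256\lambda^2\rceil .
\]
The notation $\tilde O$ hides powers of $\log(nU\lambda S/p)$. Algorithm \ref{Alg} gives the complete procedure.

\begin{algorithm}
\caption{Variance reduced algorithm for Problem \eqref{Prob}.}\label{Alg}
\begin{algorithmic}[1]
\STATE Compute $\ell_e$ and $M$ by Proposition \ref{Prop:Solver}. Set $w_i^0=o$ for $i\in I$, and $r_0=D$.
\FOR{$s=0,1,\dots$, as long as $r_s>\varepsilon$}
\STATE Compute $\hat\tau$ and $\pi_e$ at $w^s$, and set $\tilde z=0$.
\FOR{$N_{\rm ep}$ epochs}
\STATE Compute the full gradient $\tilde g=H\tilde z-\hat\tau$, and set $z^0=\tilde z$.
\FOR{$l=0,\dots,N_{\rm in}-1$}
\STATE Draw edges $e_1,\dots,e_n$ independently from $\pi$.
\STATE Set $\xi^l=\tilde g+\frac1n\sum_{a=1}^n\pi_{e_a}^{-1}H_{e_a}(z^l-\tilde z)$ and $z^{l+1}=z^l-\frac1{16\lambda}M^{-1}\xi^l$.
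\ENDFOR
\STATE Replace $\tilde z$ by the average of $z^0,\dots,z^{N_{\rm in}-1}$.
\ENDFOR
\STATE Set $v^s_i=B_{w^s_i}\tilde z_i$ and $\alpha_s=1/(1+4\beta r_s)$.
\STATE Set $w_i^{s+1}=\Exp_{w_i^s}(\alpha_sv^s_i)$ and $r_{s+1}=(1-\alpha_s/2)r_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Global convergence analysis}\label{Sec:Global}

This section bounds the number of stages, provided that the Newton equations are solved accurately enough. The following bounds always exist, since $\Omega$ is compact.

\begin{assumption}\label{As:Curv}
On $\Omega$, $\|\Rm(X,Y)Z\|\le K_0$ and $\|(\nabla_W\Rm)(X,Y)Z\|\le K_1$ for all unit vectors $W,X,Y,Z$.
\end{assumption}

The next two lemmas are proved in Appendix \ref{App}. The first shows what the Green norm controls.

\begin{lemma}\label{Lem:Apriori}
Let $w$ be a map with $\|\tau(w)\|_*\le r$, and let $v$ be a field along $w$. Then, for all $i\in V$,
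\[
\dist(w_i,w_i^*)\le r,\qquad\dist(w_i,o)\le D+r,\qquad\|v_i\|\le\|\Hs v\|_* ,
\]
and
\[
\|\E(w)\|_*\le D^2+2(D+r)r .
\]
Furthermore, the function $q_i:=\sum_jc_{ij}\int_0^1(1-t)\|J_{ij}'\|^2dt$ satisfies $\|q\|_*\le\|\Hs v\|_*\max_i\|v_i\|$.
\end{lemma}

The second lemma concerns a single edge.

\begin{lemma}\label{Lem:Edge}
Suppose Assumption \ref{As:Curv}. Let $x(\sigma)$ and $y(\sigma)$ be geodesics of speed at most $\rho$, and let $u:=\Log_xy$. Whenever $x,y\in\Omega$,
\[
\left\|\nabla_\sigma^2u-\Rm(\dot x,u)\dot x\right\|\le K_1\rho^2\|u\|^2+2\sqrt2\,K_0\rho\|u\|\left(\int_0^1(1-t)\|J'\|^2dt\right)^{1/2},
\]
where $J$ is the Jacobi field with end values $\dot x$ and $\dot y$.
\end{lemma}

The term $\Rm(\dot x,u)\dot x$ is only of first order in the edge length, so it cannot be bounded by the energy density. However, it is the image of $u$ under a linear map shared by all edges at $x$. Like a vector transport in R-SVRG, this map passes through the finite sum. This is the key step in the following estimate.

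\begin{lemma}\label{Lem:Step}
Suppose Assumption \ref{As:Curv}. Let $v$ be a field along $w$, and put $\rho:=\|\Hs v\|_*$. If $\|\tau(w)\|_*\le D$, $\|\tau(w)-\Hs v\|_*\le D$, and $\beta\rho\le1$, then
\[
\|\tau(\Exp_wv)\|_*\le\|\tau(w)-\Hs v\|_*+\tfrac12\beta\rho^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Let $w_i(\sigma):=\Exp_{w_i}(\sigma v_i)$. By Lemma \ref{Lem:Apriori}, these geodesics have speed at most $\rho$. We identify the tangent spaces along each of them by parallel translation, which preserves the Green norm, and write $\tau(\sigma)$ for the tension of $w(\sigma)$. Then $-\dot\tau(\sigma)$ is the Hessian at $w(\sigma)$ applied to $\dot w(\sigma)$. In particular, $\dot\tau(0)=-\Hs v$.

Let $\sigma_0$ be the largest number in $[0,1]$ such that
\begin{equation}\label{Eq:Boot}
\|\tau(\sigma)\|_*\le2D,\qquad\|\dot\tau(\sigma)\|_*\le2\rho\qquad(0\le\sigma\le\sigma_0).
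\end{equation}
For these $\sigma$, Lemma \ref{Lem:Apriori} applied to $w(\sigma)$ and $\dot w(\sigma)$ gives $w_i(\sigma)\in\Omega$, $\|\E\|_*\le13D^2$, and $\|q\|_*\le2\rho^2$. By linearity,
\[
\sum_jc_{ij}\Rm(\dot w_i,\Log_{w_i}w_j)\dot w_i=\Rm(\dot w_i,\tau_i)\dot w_i .
\]
Summing Lemma \ref{Lem:Edge} over the edges at $i$ and using the Cauchy--Schwarz inequality, we obtain
\[
\|\ddot\tau_i\|\le K_0\rho^2\|\tau_i\|+K_1\rho^2\E_i+2\sqrt2\,K_0\rho\sqrt{\E_iq_i}.
\]
Since $G$ has nonnegative entries, $\|\sqrt{\E q}\|_*\le(\|\E\|_*\|q\|_*)^{1/2}\le\sqrt{26}\,D\rho$. Therefore,
\[
\|\ddot\tau(\sigma)\|_*\le\left(2K_0D+13K_1D^2+4\sqrt{13}\,K_0D\right)\rho^2\le\beta\rho^2 .
\]
Integration over $[0,\sigma_0]$ yields $\|\dot\tau(\sigma_0)\|_*\le(1+\sigma_0)\rho$ and
\begin{equation}\label{Eq:Taylor}
\|\tau(\sigma_0)\|_*\le(1-\sigma_0)\|\tau(w)\|_*+\sigma_0\|\tau(w)-\Hs v\|_*+\tfrac12\sigma_0^2\beta\rho^2 .
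\end{equation}
The hypotheses imply $\rho\le2D$, so the right-hand side is at most $(1+\sigma_0^2)D$. If $\sigma_0<1$, both inequalities in \eqref{Eq:Boot} are strict at $\sigma_0$, which contradicts its maximality. Hence $\sigma_0=1$, and \eqref{Eq:Taylor} is the claim.
\end{proof}

We can now bound the number of stages by a quantity that does not involve the graph.

\begin{theorem}\label{Thm:Global}
Suppose Assumption \ref{As:Curv} and consider Algorithm \ref{Alg}. If
\begin{equation}\label{Eq:Inexact}
\|\tau(w^s)-\Hs v^s\|_*\le r_s/4
\end{equation}
holds for all $s<s'$, then $\|\tau(w^{s'})\|_*\le r_{s'}\le D$. The algorithm performs at most $S$ stages. If \eqref{Eq:Inexact} holds in all of them, its last iterate $w$ satisfies $\max_i\dist(w_i,w_i^*)\le\varepsilon$.
\end{theorem}

\begin{proof}
At the initial map, $\|\tau_i\|\le D\sum_{j\in\partial V}c_{ij}=D(L\mathbf 1_I)_i$, where $\mathbf 1_I$ is the indicator of $I$. Hence $\|\tau(w^0)\|_*\le D=r_0$.

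Suppose that $\|\tau(w^s)\|_*\le r_s$ and that \eqref{Eq:Inexact} holds, and drop the index $s$. For the field $\alpha v$, we have $\rho\le5\alpha r/4$. Since $\beta\alpha r\le1/4$, this gives $\beta\rho\le5/16$. In addition,
\[
\|\tau-\alpha\Hs v\|_*\le(1-\alpha)r+\alpha r/4\le D .
\]
Lemma \ref{Lem:Step} thus applies, and
\[
\|\tau(w^{s+1})\|_*\le\left(1-\tfrac34\alpha+\tfrac{25}{128}\alpha\right)r\le r_{s+1}.
\]

In each stage, $\ln r_s+4\beta r_s$ decreases by at least $\frac12\alpha_s(1+4\beta r_s)=\frac12$. Therefore, $r_s>\varepsilon$ implies $s<8\beta D+2\ln(D/\varepsilon)$. The last claim follows from Lemma \ref{Lem:Apriori}.
\end{proof}

\section{Complexity analysis}\label{Sec:Complexity}

It remains to show that the variance reduced iterations achieve \eqref{Eq:Inexact}. After doing so, we turn to the nonsmooth models.

\subsection{Assumptions and existing lemmas}

We require the same estimate for the vector transport as the rate analysis in \cite{SKM}.

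\begin{assumption}\label{As:T}
For all $x,y\in\Omega$ and $\xi\in T_x\M$,
\[
\|\mathcal T^{y\leftarrow x}\xi-P^{y\leftarrow x}\xi\|\le\theta\dist(x,y)\|\xi\| .
\]
\end{assumption}

By integration along the geodesic, it suffices that $\|\nabla_X(Bz)\|\le\theta\|X\|\|z\|$ on $\Omega$ for every fixed $z\in\mathbb R^k$. Such a frame always exists, with $\theta=3K_0D/2$. Indeed, let $B$ be parallel along the geodesics that start at $o$. Along the geodesic from $o$ to $x$, let $J$ be the Jacobi field with $J(0)=0$ and $J(1)=X$. Then $\nabla_T\nabla_J(Bz)=\Rm(T,J)Bz$, where $\|T\|\le3D$ and $\|J(t)\|\le t\|X\|$, and we integrate over $t$.

The first existing lemma is a Hardy-type inequality.

\begin{lemma}\label{Lem:Hardy}
If $\mu\ge0$ and $h$ vanishes on $\partial V$, then $\sum_{i\in I}\mu_ih_i^2\le\|\mu\|_*\,h^{\top}Lh$.
\end{lemma}

\begin{proof}
The best constant is an eigenvalue of $G\operatorname{diag}(\mu)$. This matrix is nonnegative, and its largest row sum is $\|\mu\|_*$.
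\end{proof}

The second is the usual guarantee of the ellipsoid method \cite{GLS}.

\begin{lemma}\label{Lem:Ell}
Let $Q$ be a cube or a standard simplex of dimension at most $m$, and let $0<\eta<\operatorname{diam}Q$. The ellipsoid method queries $O(m^2\log(2m\operatorname{diam}Q/\eta))$ points $u^t\in Q$, receives an arbitrary vector $g^t$ at each, and uses polynomially many further operations. For every $u\in Q$, there is then a $t$ with $\langle g^t,u^t-u\rangle\le\eta\|g^t\|$.
\end{lemma}

Indeed, the last ellipsoid has smaller volume than the copy of $Q$ shrunk toward $u$ to diameter $\eta$, so some query cuts off a point of this copy.

\subsection{Complexity analysis for harmonic maps}

The transport errors on the edges sum to a multiple of $\sum_i\E_i\|v_i\|^2$. At a general map, this term is not comparable to the Laplacian. For example, if the vertices of a long unweighted path with fixed ends alternate between two points, the ratio can be of order $n^2$. At the iterates of Algorithm \ref{Alg}, however, the ratio is bounded.

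\begin{lemma}\label{Lem:Spectral}
Suppose Assumptions \ref{As:Curv} and \ref{As:T}. If $\|\tau(w)\|_*\le D$, then
\[
\lambda^{-1}L\preceq H\preceq\lambda L,\qquad0\preceq H_e\preceq\omega_eL\quad(e\in E).
\]
\end{lemma}

The proof is in Appendix \ref{App}. The main theorem follows.

\begin{theorem}\label{Thm:Main}
Suppose Assumptions \ref{As:Curv} and \ref{As:T}, and let $\beta$ and $\lambda$ be given by \eqref{Eq:Const}. With probability at least $1-p$, Algorithm \ref{Alg} returns a map $w$ with $\max_i\dist(w_i,w_i^*)\le\varepsilon$. It uses
\[
\tilde O\left(\left(1+\beta D+\log(D/\varepsilon)\right)\left(m+\lambda^2n\right)C_\M\right)
\]
operations.
\end{theorem}

\begin{proof}
We condition on the success of Proposition \ref{Prop:Solver}. Consider a stage $s$ such that \eqref{Eq:Inexact} held in all earlier stages. By Theorem \ref{Thm:Global}, $\|\hat\tau\|_*\le r_s\le D$. Lemma \ref{Lem:Spectral} then gives
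\[
(4\lambda)^{-1}M\preceq H\preceq\lambda M,\qquad 0\preceq H_e\preceq\omega_eM .
\]
Let $z^*:=H^{-1}\hat\tau$, $y^l:=z^l-z^*$, and $\tilde y:=\tilde z-z^*$, and write $\|y\|_A^2=y^{\top}Ay$. Conditioned on the past, $\mathbb E[\xi^l]=Hy^l$. Since $0\preceq A\preceq\omega M$ implies $AM^{-1}A\preceq\omega A$, we have
\begin{align*}
\mathbb E\|\xi^l\|_{M^{-1}}^2
&\le\|Hy^l\|_{M^{-1}}^2+\frac1n\sum_e\frac1{\pi_e}\|H_e(y^l-\tilde y)\|_{M^{-1}}^2\\
&\le\lambda\|y^l\|_H^2+\frac{\sum_e\omega_e}{n}\|y^l-\tilde y\|_H^2
\ \le\ 5\lambda\|y^l\|_H^2+4\lambda\|\tilde y\|_H^2 .
\end{align*}
With the step size $\eta=1/(16\lambda)$, it follows that
\[
\mathbb E\|y^{l+1}\|_M^2=\|y^l\|_M^2-2\eta\|y^l\|_H^2+\eta^2\,\mathbb E\|\xi^l\|_{M^{-1}}^2
\le\|y^l\|_M^2-\eta\|y^l\|_H^2+\frac\eta4\|\tilde y\|_H^2 .
\]
We sum over $l$ and use $\|y^0\|_M^2\le4\lambda\|\tilde y\|_H^2$. By convexity, the error $\tilde y^+$ of the next snapshot satisfies
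\[
\mathbb E\|\tilde y^+\|_H^2\le\left(\frac{64\lambda^2}{N_{\rm in}}+\frac14\right)\|\tilde y\|_H^2\le\frac12\|\tilde y\|_H^2 .
\]
Thus, after the last epoch, $\mathbb E\|\tilde y\|_H^2\le2^{-N_{\rm ep}}\|z^*\|_H^2$.

We convert this to the Green norm. The entry $G_{jj}$ is the effective resistance between $j$ and $\partial V$, so $G_{ij}\le G_{jj}\le n/\min c_e$ and $G_{jj}\ge1/(n\max c_e)$. Also, $\|L\|\le2n\max c_e$. Hence the condition number of $H$ is at most $2\lambda^2n^3U$, and
\[
\frac{\|\mu\|_2}{n^{3/2}\max c_e}\le\|\mu\|_*\le\frac{n^2\|\mu\|_2}{\min c_e}.
\]
Since $H\tilde y=H\tilde z-\hat\tau$ and $Hz^*=\hat\tau$, we conclude that
\[
\mathbb E\|H\tilde z-\hat\tau\|_*^2\le2^{-N_{\rm ep}}\cdot2\lambda^2n^{10}U^3\,r_s^2\le\frac{p}{32S}\,r_s^2 .
\]
By Markov's inequality, \eqref{Eq:Inexact} fails in this stage with probability at most $p/(2S)$. A union bound and Theorem \ref{Thm:Global} prove the accuracy claim.

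A full gradient costs $O(mC_\M)$. An inner iteration uses $n$ edges and $k$ applications of the scalar matrix $M^{-1}$, so it costs $\tilde O(nC_\M)$. There are at most $SN_{\rm ep}$ epochs of $N_{\rm in}$ inner iterations each, which gives the operation count.
\end{proof}

\subsection{Complexity analysis for total variation and Lipschitz extension}

Let $E_1\subset E$, and let $b_e\in[1/U,1]$ be edge weights. We consider
\[
F_1(w):=\sum_{e\in E_1}b_ed_e+\frac12\sum_{e\notin E_1}b_ed_e^2,\qquad F_\infty(w):=\max_{e\in E}b_ed_e^2 .
\]
A data fidelity term is an edge to a boundary vertex. Hence $F_1$ includes the $\ell^1$-TV and $\ell^2$-TV models of \cite{WDS}, TV inpainting, and shortest networks of a given topology. On a star, it gives the geometric median. Minimizing $F_\infty$ means extending the boundary data with the least Lipschitz constant for the edge lengths $b_e^{-1/2}$.

Reweighting such objectives into quadratic ones is classical, and it was applied to manifold-valued TV in \cite{GS}. We search for the weights by the ellipsoid method. Their ratio can be of order $1/\varepsilon$, so the polylogarithmic dependence on this ratio in Theorem \ref{Thm:Main} is essential. The geometric median is an exception, since its subproblem is a well-conditioned centroid problem.

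\begin{theorem}\label{Thm:TV}
Suppose Assumptions \ref{As:Curv} and \ref{As:T}, and let $D\ge1$ and $\varepsilon\in(0,1)$. For $F\in\{F_1,F_\infty\}$, a map $w$ with $F(w)\le\min F+\varepsilon$ can be found, with probability at least $1-p$, in a number of operations polynomial in $m$, $\beta D$, $\lambda$, $C_\M$, and $\log(UD/(\varepsilon p))$.
\end{theorem}

\begin{proof}
Projection onto the ball of radius $D$ about $o$ increases no edge length. Thus $F$ has a minimizer with values in that ball, and every harmonic map has its values there. Below, Algorithm \ref{Alg} is run with accuracy $\eta$, and Lemma \ref{Lem:Ell} is used with the same $\eta$. We call an error \emph{negligible} if it is at most $\eta$ times a fixed polynomial in $mD/\varepsilon$. Taking $\eta$ to be a sufficiently small inverse polynomial in $mD/\varepsilon$ makes the negligible errors below sum to at most $\varepsilon/2$. The failure probability is divided among the calls.

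\emph{The case $F=F_1$.} If $E_1$ is empty, Theorem \ref{Thm:Main} applies directly. Otherwise, for $u\in(0,\infty)^{E_1}$ let
\[
\Psi(w,u):=\frac12\sum_{e\in E_1}b_e\left(\frac{d_e^2}{u_e}+u_e\right)+\frac12\sum_{e\notin E_1}b_ed_e^2,\qquad\varphi(u):=\min_w\Psi(w,u).
\]
The minimizer $w(u)$ is a harmonic map, and $F_1(w(u))\le\varphi(u)$. Each $d_e$ is geodesically convex in $w$, while $a^2/u$ is jointly convex and nondecreasing in $a\ge0$. Hence $\Psi$ is jointly convex, and $\varphi$ is convex. The smooth function $\Psi(w(u),\cdot)$ touches $\varphi$ from above at $u$, so $\varphi$ is differentiable with
\begin{equation}\label{Eq:Grad}
\partial_e\varphi(u)=\tfrac12b_e\left(1-d_e(w(u))^2/u_e^2\right).
\end{equation}
Let $Q:=[\varepsilon/m,2D]^{E_1}$. Choosing $u_e=\max\{d_e,\varepsilon/m\}$ at a minimizer of $F_1$ shows that $\min_Q\varphi\le\min F_1+\varepsilon/2$. For $u\in Q$, the weights defining $w(u)$ have ratio at most $2DUm/\varepsilon$.

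At each query $u^t$ of Lemma \ref{Lem:Ell}, we compute an approximation $w^t$ of $w(u^t)$ and return the vector $g^t$ given by \eqref{Eq:Grad} with $w^t$ in place of $w(u^t)$. Edge lengths are at most $4D$ and have error at most $2\eta$. Therefore, $\eta\|g^t\|$, $\|g^t-\nabla\varphi(u^t)\|$, and $|F_1(w^t)-F_1(w(u^t))|$ are negligible. If $u^*$ minimizes $\varphi$ on $Q$, the lemma provides a $t$ for which
\[
\varphi(u^t)-\varphi(u^*)\le\langle\nabla\varphi(u^t),u^t-u^*\rangle\le\eta\|g^t\|+\|g^t-\nabla\varphi(u^t)\|\operatorname{diam}Q .
\]
The right-hand side is negligible, so the best of the maps $w^t$ has the required value.

\emph{The case $F=F_\infty$.} Let $F^*:=\min F_\infty\le4D^2$, and let $Q$ be the standard simplex in $\mathbb R^E$. The harmonic map for the weights $(u_e+\eta)b_e$ satisfies
\[
\sum_eu_eb_ed_e^2\le\sum_e(u_e+\eta)b_ed_e^2\le(1+m\eta)F^* .
\]
At the query $u^t$, we approximate this map by $w^t$, put $y_e^t:=b_ed_e(w^t)^2$, and return $g^t=-y^t$. By Lemma \ref{Lem:Ell}, for every $u\in Q$ there is a $t$ with
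\[
\langle u,y^t\rangle\le\langle u^t,y^t\rangle+\eta\|y^t\|\le F^*+\delta ,
\]
where $\delta$ is negligible. By the minimax theorem, some convex combination $\sum_t\nu_ty^t$ has all entries at most $F^*+\delta$. We find $\nu$, up to a negligible error, by linear programming. Finally, we combine the maps $w^t$ with the weights $\nu_t$ by successive geodesic interpolation. Since $d_e^2$ is geodesically convex, the resulting map satisfies $b_ed_e^2\le\sum_t\nu_ty_e^t$ for every $e$.
\end{proof}

\section{Bounds on specific manifolds}\label{Sec:Ex}

On the following two manifolds, the constants do not depend on the dimension. Both are symmetric spaces, so $K_1=0$.

\subsection{Problems on the SPD manifold}

We equip the $d\times d$ SPD matrices with the metric $\langle\xi,\zeta\rangle_X=\operatorname{trace}(X^{-1}\xi X^{-1}\zeta)$ \cite{PFA}. At the identity, $\Rm(X,Y)Z=-\frac14[[X,Y],Z]$. By homogeneity, we may take $K_0=1$.

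Let $X=CC^{\top}$ be the Cholesky factorization, and let $B_Xz:=CzC^{\top}$ for symmetric $z$. This is the Cholesky-based transport used in \cite{SKM}. If $\dot X=CWC^{\top}$, then $\dot C=C\Phi$, where $\Phi$ is the lower triangular part of $W$ with its diagonal halved. For $\xi=B_Xz$ with $z$ fixed,
\[
\nabla_{\dot X}\xi=\dot\xi-\tfrac12\left(\dot XX^{-1}\xi+\xi X^{-1}\dot X\right)=C(Az-zA)C^{\top},\qquad A:=\Phi-\tfrac12W .
\]
Since $\|A\|_F\le\frac12\|W\|_F$, Assumption \ref{As:T} holds with $\theta=1$.

A congruence takes any two points to the identity and a matrix $\operatorname{diag}(e^{\mu_1},\dots,e^{\mu_d})$. In a parallel frame, the Jacobi equation then splits into the scalar equations $J_{ab}''=\frac14(\mu_a-\mu_b)^2J_{ab}$. Counting an eigendecomposition as $O(d^3)$ operations, we have $C_\M=O(d^3)$.

\begin{corollary}
On the SPD manifold, with $D\ge1$ and $\varepsilon\in(0,1)$, Problem \eqref{Prob} is solved to distance $\varepsilon$ at every vertex, with probability at least $1-p$, in
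\[
\tilde O\left(\left(D^2+\log(1/\varepsilon)\right)\left(m+D^4n\right)d^3\right)
\]
operations. The objectives $F_1$ and $F_\infty$ are minimized to error $\varepsilon$, with the same probability, in a number of operations polynomial in $m$, $d$, $D$, and $\log(U/(\varepsilon p))$.
\end{corollary}

With the identity as $o$, we may take $D=\max\{1,\max_i\|\log a_i\|_F\}$. For rational data, this is polynomial in the length of the input.

\subsection{Problems on hyperbolic space}

In the upper half-space model of curvature $-1$, we have $K_0=1$. Let $B_xz:=x_kz$, and let $\bar u$ denote $u\in\mathbb R^k$ with its last entry set to zero. Then $\nabla_{Bu}(Bz)=B(\langle\bar u,z\rangle\mathbf e_k-z_k\bar u)$, where $\mathbf e_k$ is the last unit vector. Hence $\theta=1$. Since $C_\M=O(k)$, the corollary also holds here, with $k$ in place of $d^3$ and of $d$.

\section{Conclusion}

We showed that harmonic maps from arbitrary weighted graphs into Hadamard manifolds can be computed in time nearly linear in the size of the graph. The Green norm bounds the number of Newton steps independently of the graph. It also absorbs the error of a path-independent vector transport, which reduces every step to variance reduced iterations with one scalar Laplacian. The resulting algorithms for total variation and Lipschitz extension are polynomial but not nearly linear. Our bounds count exact real operations. They do not cover positively curved targets, equivariant problems without boundary, or the general oracle problem of \cite{CMB}.

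\appendix
\section{Proofs of lemmas}\label{App}

\begin{proof}[Proof of Lemma \ref{Lem:Apriori}]
Each claim follows from \eqref{Eq:Max} with a suitable $h$.

Let $h_i:=\dist(w_i,w_i^*)$. The convex function $\dist$ has a subgradient $(\zeta,\zeta^*)$ at $(w_i,w_i^*)$ with $\|\zeta\|\le1$. Thus
\[
h_j-h_i\ge\langle\zeta,\Log_{w_i}w_j\rangle+\langle\zeta^*,\Log_{w_i^*}w_j^*\rangle .
\]
We multiply by $c_{ij}$, sum over $j$, and use $\tau(w^*)=0$. This gives $(Lh)_i\le\|\tau_i\|$, and hence $h\le r$. The same argument with the constant map $o$ in place of $w^*$ gives $\dist(w_i,o)\le D+r$.

Let $h_i:=\dist(w_i,o)^2$. By \eqref{Eq:Cos}, $(Lh)_i\le2(D+r)\|\tau_i\|-\E_i$. Hence $0\le h\le D^2+2(D+r)r-G\E$, which bounds $\|\E\|_*$.

Let $h_i:=\|v_i\|$. The convexity of $\|J_{ij}\|$ gives $h_j-h_i\ge\langle v_i/\|v_i\|,J_{ij}'(0)\rangle$, where the quotient is read as $0$ if $v_i=0$. By \eqref{Eq:Hess}, $(Lh)_i\le\|(\Hs v)_i\|$, and hence $h\le\|\Hs v\|_*$.

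Finally, let $h_i:=\|v_i\|^2$. Taylor's formula and \eqref{Eq:Jacobi} give
\[
h_j-h_i\ge2\langle v_i,J_{ij}'(0)\rangle+2\int_0^1(1-t)\|J_{ij}'\|^2dt .
\]
Thus $(Lh)_i\le2\|v_i\|\|(\Hs v)_i\|-2q_i$, and $0\le h\le2\|\Hs v\|_*\max_i\|v_i\|-2Gq$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:Edge}]
We differentiate the Jacobi equation, as is customary for second derivatives of the exponential mapping; see, e.g., \cite{LC}. Let $\Gamma(\sigma,t):=\Exp_{x(\sigma)}(tu(\sigma))$, $T:=\partial_t\Gamma$, $J:=\partial_\sigma\Gamma$, and $Z:=\nabla_\sigma J$. Since $x$ and $y$ are geodesics, $Z$ vanishes at $t=0$ and $t=1$. From $\nabla_\sigma T=J'$, we obtain
\[
\nabla_\sigma^2T=\nabla_\sigma J'=Z'+\Rm(J,T)J .
\]
At $t=0$, this shows that the vector to be estimated is $Z'(0)$.

Applying $\nabla_\sigma$ to the two sides of $J''=\Rm(T,J)T$ gives
\begin{align*}
\nabla_\sigma J''&=Z''+(\nabla_T\Rm)(J,T)J+\Rm(J',T)J+2\Rm(J,T)J',\\
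\nabla_\sigma\left(\Rm(T,J)T\right)&=(\nabla_J\Rm)(T,J)T+\Rm(J',J)T+\Rm(T,Z)T+\Rm(T,J)J' .
\end{align*}
By the first Bianchi identity, $\Rm(J',J)T-\Rm(J',T)J=-\Rm(J,T)J'$. Therefore,
\[
Z''+\Rm(Z,T)T=\Theta:=-(\nabla_J\Rm)(J,T)T-(\nabla_T\Rm)(J,T)J-4\Rm(J,T)J' .
\]
The geodesic from $x$ to $y$ lies in $\Omega$, and $\|J\|\le\rho$ by \eqref{Eq:Jacobi}. Hence
\[
\|\Theta\|\le2K_1\rho^2\|u\|^2+4K_0\rho\|u\|\|J'\| .
\]
Let $Y$ be a Jacobi field with $\|Y(0)\|=1$ and $Y(1)=0$. Then $\|Y(t)\|\le1-t$ by \eqref{Eq:Jacobi}, and two integrations by parts give $\int_0^1\langle\Theta,Y\rangle dt=-\langle Z'(0),Y(0)\rangle$. Since $Y(0)$ is an arbitrary unit vector,
\[
\|Z'(0)\|\le\int_0^1(1-t)\|\Theta\|dt\le K_1\rho^2\|u\|^2+4K_0\rho\|u\|\int_0^1(1-t)\|J'\|dt .
\]
The Cauchy--Schwarz inequality, with $\int_0^1(1-t)dt=1/2$, yields the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:Spectral}]
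By Lemma \ref{Lem:Apriori}, $w$ has values in $\Omega$ and $\|\E\|_*\le5D^2$. Let $v$ be a field with coordinates $z$, and let $h_i:=\|v_i\|=\|z_i\|$. For $e=\{i,j\}$, put
\[
\delta_e:=\|P^{w_j\leftarrow w_i}v_i-v_j\|,\qquad\Delta_e:=\|z_i-z_j\|,\qquad\kappa_e:=d_e^2\left(h_i^2+h_j^2\right).
\]
Assumption \ref{As:T}, applied in either direction along the edge, gives $|\delta_e-\Delta_e|\le\theta d_e\min\{h_i,h_j\}$. Hence
\begin{equation}\label{Eq:Delta}
\delta_e^2\le2\Delta_e^2+\theta^2\kappa_e,\qquad\Delta_e^2\le2\delta_e^2+\theta^2\kappa_e .
\end{equation}
We have $|h_i-h_j|\le\Delta_e$, and \eqref{Eq:IndexLower} gives $c_e(h_i-h_j)^2\le c_e\delta_e^2\le z^{\top}H_ez$. Lemma \ref{Lem:Hardy} therefore yields
\begin{equation}\label{Eq:Kappa}
\sum_ec_e\kappa_e=\sum_{i\in I}\E_ih_i^2\le5D^2\,h^{\top}Lh\le5D^2\min\left\{z^{\top}Lz,\ z^{\top}Hz\right\}.
\end{equation}
The second inequality in \eqref{Eq:Delta} and \eqref{Eq:Kappa} give $z^{\top}Lz\le(2+5\theta^2D^2)z^{\top}Hz\le\lambda z^{\top}Hz$.

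For the upper bounds, we compare $J_{ij}$ with the field that interpolates $v_i$ and $v_j$ linearly in a parallel frame. Since $J_{ij}$ minimizes the index form,
\[
z^{\top}H_ez\le c_e\left(\delta_e^2+\tfrac12K_0\kappa_e\right)\le2c_e\Delta_e^2+\left(\theta^2+\tfrac12K_0\right)c_e\kappa_e .
\]
Summing over $e$ and using \eqref{Eq:Kappa} gives $H\preceq\lambda L$. For a single edge, Proposition \ref{Prop:Solver} gives $c_e\Delta_e^2\le\ell_ez^{\top}Lz$, and \eqref{Eq:Kappa} gives $\E_ih_i^2\le5D^2z^{\top}Lz$ for each $i\in I$. Hence
\[
c_e\kappa_e\le5D^2\left(\sum_{i\in e\cap I}\frac{c_ed_e^2}{\E_i}\right)z^{\top}Lz ,
\]
and $H_e\preceq\omega_eL$ follows from \eqref{Eq:Const} and \eqref{Eq:Omega}.
\end{proof}

\end{document}
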